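\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\es}{\epsilon_s}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\new}{^{\mathrm{new}}}

\title{A Nearly Optimal Sampling Framework for Packing Linear Programs:\\ One Price Vector with Perturbed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper nearly determines how large a sample is needed to solve a packing linear program by thresholding all its variables against one learned price vector. Consider $m$ constraints with entries in $[0,1]$ and right-hand sides at least $B$, and sample an $\es$-fraction of the $n$ variables. Earlier guarantees for general programs need $\es B$ to be at least linear in $m$. We perturb the objective coefficients at random by a relative amount of order $\eps/\log n$. We then show that $\es B$ of order $\eps^{-2}\log m$ suffices for a feasible integral $(1-\eps)$-approximation, up to a factor polylogarithmic in $\eps^{-1}\log(mn)$. Up to that factor, no rule that sets each variable from the sample and its own column can do better. A variant that learns through a black-box exact solver loses a further factor of $\log^2 m$. In contrast, thresholding at the optimal duals of the plain sample program needs $\es B=\Omega(m)$, even with perturbation and arbitrarily many parallel clones.
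\end{abstract}

\section{Introduction}

This paper asks how small a random sample of a packing linear program (LP) can be if it must yield a single price vector from which every variable can be set. The programs have the form
\begin{equation}\label{LP}
\text{maximize } \sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j=1}^n a_jx_j\le b,\qquad x\in[0,1]^n,
\end{equation}
with columns $a_j\in[0,1]^m$ and values $c_j\ge0$. We write $B=\min_i b_i$, and $\OPT$ for the optimal value.

London, Vardi, Wierman and Yi \cite{LVWY} speed up solvers for \eqref{LP} as follows. They solve the LP on an $\es$-fraction of the variables, read off its dual prices $y$, and set $x_j=1$ exactly when $a_j\cdot y<c_j$. Once these $m$ numbers are known, the variables can be set in parallel and in any order. In a market, the prices are posted once and never revised.

The natural measure of the sample is its \emph{sampled capacity} $\es B$. For relative error $\eps$, the guarantee in \cite{LVWY} needs $\es B=\Omega(m\log n/\eps^2)$. The factor $m$ limits the speedup, and it excludes all programs with $B<m$. London et al.\ observe good performance well outside this range, and they improve it by running many \emph{clones} on separate samples. Is the factor $m$ inherent in learning one price vector? Can cloning remove it? We answer both questions in the negative.

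\subsubsection*{Contributions of this paper.}
We give a new way to compute the prices. The thresholding step is unchanged, except that each $c_j$ is first multiplied by an independent random factor with mean $1+O(\eps/\log n)$. Our results are as follows.
\begin{enumerate}
\item For every packing LP with $m\le n$, a sampled capacity of order
\[
\frac{\log n}{\eps^2}\,\log^3\Big(\frac{\log n}{\eps}\Big)
\]
gives a feasible integral $(1-\eps)$-approximation with probability $1-1/n$. For constant success probability, order $\eps^{-2}\log m$ suffices, up to a factor polylogarithmic in $\eps^{-1}\log(mn)$ (Theorem~\ref{t.main}). The columns may be dense and the values arbitrary.
\item At the cost of a further factor $\log^2m$, the learning stages can be carried out by any exact LP solver. It is called on sample LPs padded with single-entry columns (also Theorem~\ref{t.main}).
\item Every rule that sets a variable from the sample and the variable's own column needs sampled capacity $\Omega(\eps^{-2}\log m)$ (Theorem~\ref{t.lower}).
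\item With an exact solver, the framework of \cite{LVWY} needs sampled capacity $\Omega(m)$. This holds even with perturbed values, and even if one may choose among or average the outputs of all possible clones (Proposition~\ref{p.clones}).
\item The method extends to buyers who choose from finite menus of arbitrary bundles with values in $[0,1]$. If each buyer's prices carry a small independent noise, it learns static prices from a sampled capacity of $\eps^{-2}$ times a polylogarithmic factor (Theorem~\ref{t.menus}).
\end{enumerate}

The difficulty is that the loads produced by a price vector are the \emph{gradient} of the dual objective. A price can have nearly optimal dual value and still overload a constraint badly. The optimal price itself may be impossible to locate from a small sample.

We therefore move the target toward our estimate. We let the capacity of each constraint rise slightly with its price, and each stage adds a small step in capacity at the current estimate. The step pulls the price that clears the \emph{full} LP toward the estimate, and our bound on their distance halves. After a few stages the two are close in $\ell_1$ norm. Constraints that carry little value may still be overloaded, and a last pass repairs all of them by raising prices only.

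Some perturbation is unavoidable, because a deterministic threshold cannot split identical columns. Earlier work uses an arbitrarily small one, whereas our bound depends polylogarithmically on its inverse size. We do not know whether this dependence is necessary. The stages run in sequence, the constants are large, and we report no experiments.

\subsubsection*{Summary of related literature.}
Learning one price vector from a sample goes back to Devanur and Hayes \cite{DH}. Agrawal, Wang and Ye \cite{AWY} treat general packing LPs with sampled capacity $O(m\log(n/\eps)/\eps^2)$, and \cite{LVWY} extends their argument to approximate solvers. Molinaro and Ravi \cite{MR} remove the dependence on $n$ at the cost of another factor $m$. Hsu et al.\ \cite{Hsu} study how well prices computed from a sample coordinate a market. Teng and Wang \cite{TW} bound the sample complexity of dual prices for request distributions without ties. To our knowledge, all earlier bounds for one price vector and arbitrary columns grow at least linearly in $m$.

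Online algorithms do achieve a logarithmic dependence on $m$ \cite{KRTV,AD,GM}, including in models with few samples \cite{GSW,FSW}. They re-solve an LP or change their prices as the columns arrive, and it is the whole sequence of decisions that is feasible. No single price vector in the sequence is guaranteed to be usable. We use their main tools, multiplicative weights and martingale bounds, inside our stages.

The stages follow the pattern of recursive regularization, which Allen-Zhu \cite{AZ} and Foster et al.\ \cite{Foster} use to make stochastic gradients small in the Euclidean norm. The same idea underlies the variational principles of Ekeland \cite{Ek} and of Borwein and Preiss \cite{BP}. Here the gradient must be small in every coordinate, and small relative to $B$, although the load at a poor price can be as large as $n$. Piecewise linear penalties on prices are also used to stabilize column generation \cite{dM}.

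\section{A Framework for Learning One Price Vector}\label{s.alg}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $y_+$ is the positive part of $y$. Multiplying row $i$ by $B/b_i$, we assume that every $b_i$ equals $B$. We assume $B\le n$, since otherwise all columns fit, and we put $\nu=B/n$. Columns of value zero are replaced by zero columns and are never selected.

Fix $\rho>0$. The \emph{perturbed value} of column $j$ is $\tilde c_j=c_j(1+\rho Z)$, where $Z$ is a fresh exponential random variable with mean one. The column is \emph{accepted} at price $y$ if $a_j\cdot y<\tilde c_j$. For $c_j>0$ this has probability
\begin{equation}\label{e.rule}
x_j(y)=\min\Big\{1,\ \exp\Big(\frac{c_j-a_j\cdot y}{\rho c_j}\Big)\Big\}.
\end{equation}

A \emph{draw} is a uniformly random column together with a perturbed value, and draws are independent. The \emph{demand} $d(y)$ of a draw is $a_j$ if the column is accepted and $0$ otherwise. Its \emph{surplus} is $u(y)=(\tilde c_j-a_j\cdot y)_+$. The following property holds on all of $\R^m$.
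\begin{itemize}
\item[(P)] The function $u$ is convex and nonnegative, $d(y)\in[0,1]^m$, and $-d(y)$ is a subgradient of $u$ at $y$. For each fixed $y$ it is almost surely the only one.
\end{itemize}
Define $f(y)=\E[u(y)]/\nu$ and the \emph{load} $\ell(y)=\E[d(y)]/\nu=\frac1B\sum_ja_jx_j(y)$. By (P), $f$ is convex, nonincreasing and differentiable, with $\nabla f=-\ell$. The vector $x(y)$ is feasible exactly when $\ell(y)\le1$ in every coordinate.

A \emph{supply function} has the form $g(y)=\sum_i\gamma_i((y_i)_+)$, where each $\gamma_i$ is convex and piecewise linear on $[0,\infty)$ with slopes in $[1-\eps/2,\,1-\eps/6]$. The slope is the fraction of the capacity offered at a given price. Such a $g$ is convex. Replacing $y$ by $y_+$ does not increase $f+g$, so $f+g$ has a nonnegative minimizer over $\R^m$. We call any such minimizer $y^*$ a \emph{clearing price} for $g$. It satisfies $\ell(y^*)\in\partial g(y^*)$, and hence
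\begin{equation}\label{e.clear}
\ell_i(y^*)\le1-\eps/6\ \text{ for all } i,\qquad \ell_i(y^*)\ge1-\eps/2\ \text{ whenever } y_i^*>0 .
\end{equation}

The framework has $T$ stages, and each uses a fresh batch of $s$ draws. Its parameters are
\begin{equation}\label{e.par}
\eta=\frac{\eps}{6T},\qquad \alpha=\frac{\eta}{72},\qquad L=\ln\frac{10mT}{\delta},\qquad s=\Big\lceil\frac{L}{\alpha^2\nu}\Big\rceil,\qquad k=\nu s,
\end{equation}
where $\delta$ is the failure probability and $T$ is the least positive integer with $2^T\ge2^{12}k/(\rho\eps)$. Thus $k$ is the sampled capacity of one batch, and $L/\alpha\le\alpha k$. Algorithm~\ref{alg1} gives the full framework and Algorithm~\ref{alg2} gives one stage.

\begin{algorithm}[ht]
\caption{The full framework}\label{alg1}
\begin{enumerate}
\item \emph{Scale.} Take $s_0=\lceil1024L/\nu\rceil$ draws. Solve the packing LP on them, with their perturbed values and all capacities equal to $\nu s_0/4$. Let $\phi$ be its optimal dual prices and put $R_0=2\|\phi\|$. If $R_0=0$, go to line 4 with $\hat y=0$.
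\item \emph{Refine.} Put $y^{(0)}=0$ and $g_0(y)=(1-\eps/3)\|y_+\|$. For $t=1,\dots,T$, run one stage on $(y^{(t-1)},g_{t-1},R_{t-1})$ to obtain $(y^{(t)},g_t)$, and put $R_t=R_{t-1}/2$.
\item \emph{Repair.} Let $q_1$ be the uniform distribution on $[m]$. For $\tau=1,\dots,s$, take a draw and find its demand $d_\tau$ at the price $z_\tau=y^{(T)}+(R_T/\alpha)q_\tau$. Then set $q_{\tau+1,i}\propto q_{\tau,i}(1+\alpha d_{\tau,i})$. Let $\hat y$ be the coordinatewise maximum of $z_1,\dots,z_s$.
\item \emph{Threshold.} For every $j\in[n]$, independently, set $\hat x_j=1$ if $a_j\cdot\hat y<\tilde c_j$ and $\hat x_j=0$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{A direct stage, on input $(y,g,R)$}\label{alg2}
\begin{enumerate}
\item Let $q_1$ be the uniform distribution on the $2m$ vectors $v\in\{\pm e_1,\dots,\pm e_m\}$.
\item For $\tau=1,\dots,s$, take a draw and find its demand $d_\tau$ at the price $z_\tau=y+2R\sum_vq_{\tau,v}v$. Pick $p_\tau\in\partial g(z_\tau)$, put $h_\tau=\nu p_\tau-d_\tau$, and set $q_{\tau+1,v}\propto q_{\tau,v}(1-\alpha\,h_\tau\cdot v)$.
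\item Return $y\new=(\frac1s\sum_\tau z_\tau)_+$ and $g\new(z)=g(z)+\eta\|z_+-y\new\|$.
\end{enumerate}
\end{algorithm}

A stage can instead be handed to an LP solver. Let $\mathcal G$ consist of $0$ and the numbers $r_0(17/16)^l$, $l=0,1,\dots$, up to and including the first that exceeds $3R$, where $r_0=R/(32m^2)$. Its size $J$ does not depend on $R$, and $18\le J=O(\log2m)$. Put
\[
\psi(w)=\frac\eta J\sum_{i=1}^m\sum_{r\in\mathcal G}(|w_i|-r)_+ .
\]
A \emph{black-box stage} sets $g\new(z)=g(z)+\psi(z_+-y)$. It takes $s$ draws with surpluses $u_1,\dots,u_s$ and returns a minimizer $y\new\ge0$ of $\sum_\tau u_\tau+k\,g\new$. In this variant we replace $\alpha$ in \eqref{e.par} by $\eta/(4J)\le\eta/72$.

Up to a constant, the function minimized in stage $t$ is the dual objective of a packing LP. That LP has capacities $k(1-\eps/3+\eta t)$ and contains the $s$ draws. In addition, whenever the slope of $k\,g\new$ in coordinate $i$ jumps by $\sigma$ at a price $\pi>0$, it contains the column $\sigma e_i$ with value $\sigma\pi$. There are at most $2JT$ such columns per constraint.

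Either kind of stage changes every slope by at most $\eta$. Since $\eta T=\eps/6$, all the $g_t$ are supply functions.

\section{Results}

We first state the guarantee of the framework. We then give two lower bounds and an extension to markets.

\subsection{A Worst-case Performance Bound}

\begin{theorem}\label{t.main}
There is an absolute constant $C$ such that the following holds for every LP \eqref{LP}. Let $\eps,\delta\in(0,1/2]$ and $0<\rho\le\eps/(8\ln(en))$, and put $\Lambda=\ln(\rho^{-1}\ln(2m/\delta))$. Suppose that $\es\le1$ and
\begin{equation}\label{e.main}
\es B\ \ge\ C\,\frac{\ln(m\Lambda/\delta)}{\eps^2}\,\Lambda^3 .
\end{equation}
Then Algorithm~\ref{alg1} with direct stages computes $\hat y$ from at most $\es n$ draws. With probability at least $1-\delta$, both the integral vector $\hat x$ and the fractional vector $x(\hat y)$ are feasible and have value at least $(1-\eps)\OPT$. Computing $\hat y$ takes $O(m\Lambda)$ operations per draw and one exact solution of an LP of sampled capacity $O(\log(m\Lambda/\delta))$.

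With black-box stages, the bound on the number of draws and the guarantee on the solution hold when the right side of \eqref{e.main} is multiplied by $\ln^2(2m)$. The algorithm then makes $O(\Lambda)$ calls to an exact solver.
\end{theorem}

\begin{proof}
In both variants $2^{12}k/(\rho\eps)=O(T^3e^{4\Lambda})$, so $T=O(\Lambda)$. There are at most $(T+2)s$ draws. Their sampled capacity $(T+2)k$ is $O(T^3L/\eps^2)$ for direct stages and $O(J^2T^3L/\eps^2)$ for black-box stages. For large $C$ this is at most $\es B$. In particular $B\ge k$. A subgradient of $g_t$ takes $O(mT)$ operations in the direct variant, which gives the running time.

By Lemma~\ref{l.scale}, $R_0\le128\,\OPT/B$ and $g_0$ has a clearing price within $R_0$ of $y^{(0)}$. By induction with Lemma~\ref{l.direct} or Lemma~\ref{l.box}, $g_T$ has a clearing price $y^*$ within $R_T=2^{-T}R_0$ of $y^{(T)}$. Lemma~\ref{l.repair} and the choice of $T$ now give
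\begin{equation}\label{e.final}
\ell(\hat y)\le1-\eps/6+7\alpha,\qquad \|\hat y-y^*\|\le3kR_T\le\frac{\rho\eps}{8}\cdot\frac{\OPT}{B}.
\end{equation}
If $R_0=0$, then \eqref{e.final} holds with the clearing price $y^*=0$ of $g_0$. Lemma~\ref{l.value} turns \eqref{e.final} into the stated guarantee. The failure probabilities add up to at most $(4m+2mT+2m+2)e^{-L}\le\delta$.
\end{proof}

For the largest admissible $\rho$ and $\delta\ge1/n$ we have $\Lambda=O(\log(\eps^{-1}\log(2mn)))$. This gives the bounds quoted in the introduction. Because $\hat x$ is integral, it is also a $(1-\eps)$-approximation for the integer version of \eqref{LP}.

\subsection{The Limits of Sampling and of Cloning}

The leading term of \eqref{e.main} is needed even by rules far more general than prices.

\begin{theorem}\label{t.lower}
There are constants $c_0,m_0>0$ with the following property. Let $m\ge m_0$ be even, let $\eps\le1/40$, and let $B$ and $20\eps B$ be positive integers. Suppose that an algorithm sees the data of $\es n$ independent uniform columns, where $\es B\le c_0\eps^{-2}\ln m$. It then chooses a function that maps the data $(a_j,c_j)$ of a column to a number $x_j\in[0,1]$. On some packing LP, the resulting $x$ is feasible with value at least $(1-\eps)\OPT$ with probability less than $1/2$.
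\end{theorem}

The next result shows that perturbation and cloning alone do not give a bound like \eqref{e.main}. A \emph{plain clone} takes a set of columns and gives all rows a common positive capacity. It finds optimal dual prices of this LP and thresholds all $n$ columns at them. This covers every sample and every value of the feasibility parameter in \cite{LVWY}, when the solver is exact.

\begin{proposition}\label{p.clones}
Let $m\ge9$ and let $B$ be a positive multiple of $m-1$. There is a packing LP with $n=12B$ and all capacities $B$ on which every convex combination of the outputs of plain clones, each with at most $(m-1)/8$ columns, puts load at least $2B$ on some row. This remains true if the values are perturbed by arbitrary factors in $[1,2]$.
\end{proposition}

\subsection{Buyers with Menus}

Suppose that $m$ resources have supply $B\in[1,n]$ each. Buyer $j\in[n]$ independently receives a finite menu from an unknown distribution $\mathcal D_j$. A menu consists of options $(a,c)\in[0,1]^m\times[0,1]$ and includes $(0,0)$. Let $\OPT$ be the expected value of the best fractional allocation.

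When the price $y$ is posted, a buyer demands an option that maximizes $c-a\cdot(y+\rho\zeta)$. Here $\zeta$ has independent standard Laplace coordinates and is drawn afresh for each buyer, so a noisy price can be slightly negative. A sample is a fresh menu from $\mathcal D_j$ for a uniformly random $j$.

\begin{theorem}\label{t.menus}
Let $\eps,\delta\in(0,1/2]$, $0<\rho\le1/m$ and $T=\lceil\log_2(36n/(\eps\rho))\rceil$. Suppose that $\es\le1$ and $\es B\ge CT^3\ln(mT/\delta)/\eps^2$ for a suitable absolute constant $C$. From $\es n$ samples one can compute a price $y\ge0$ that, with probability at least $1-\delta$, has both of the following properties.
\begin{enumerate}
\item The total demand of the $n$ buyers fits within the supply with probability at least $1-\delta$.
\item The demanded options have expected total value at least $(1-\eps)\OPT-\rho mn$.
\end{enumerate}
\end{theorem}

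The noise $\rho$ can be any inverse polynomial in $mn$ at the cost of a constant factor in $T$. The bound does not depend on the sizes of the bundles or of the menus.

\section{Proofs}

The proof of Theorem~\ref{t.main} has four steps. We show that (1) each stage halves the radius within which a clearing price lies, (2) the repaired price is feasible, (3) the initial radius is of the right size, and (4) the solution is close to optimal. The remaining results are proved at the end.

We use two standard tools. The first is a form of Freedman's inequality \cite{Fr}.

\begin{lemma}\label{l.conc}
Let $Y_1,Y_2,\dots\in[-1,1]$ be a finite sequence of random variables revealed in turn, and let $\E_\tau$ denote expectation given everything before step $\tau$. For $0<\theta\le1$, except with probability $e^{-L}$,
\[
\sum_\tau(Y_\tau-\E_\tau Y_\tau)\le\theta\sum_\tau\E_\tau|Y_\tau|+L/\theta .
\]
\end{lemma}

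\begin{proof}
Since $e^w\le1+w+w^2$ for $|w|\le1$, we have $\E_\tau e^{\theta Y_\tau}\le\exp(\theta\E_\tau Y_\tau+\theta^2\E_\tau|Y_\tau|)$. Apply Markov's inequality to the resulting supermartingale.
\end{proof}

For a batch of sampled capacity $\kappa$, write $\hat f=\frac1\kappa\sum_\tau u_\tau$ and $\hat\ell(y)=\frac1\kappa\sum_\tau d_\tau(y)$. Suppose that $\kappa\ge L/\theta^2$, and that $y$ is fixed in advance with $\ell(y)\le1$. By Lemma~\ref{l.conc}, except with probability $2me^{-L}$,
\begin{equation}\label{e.emp}
|\hat\ell_i(y)-\ell_i(y)|\le2\theta\quad\text{for all }i .
\end{equation}

\begin{theorem}[{Multiplicative weights \cite[Theorem 2.1]{AHK}}]\label{t.mw}
Let $0<\alpha\le1/2$ and let $\chi_1,\chi_2,\dots\in[-1,1]^N$ be any finite sequence. If $q_1$ is uniform and $q_{\tau+1,v}\propto q_{\tau,v}(1-\alpha\chi_{\tau,v})$, then for every $v\in[N]$,
\[
\sum_\tau q_\tau\cdot\chi_\tau\le\sum_\tau\chi_{\tau,v}+\alpha\sum_\tau|\chi_{\tau,v}|+\frac{\ln N}{\alpha}.
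\]
\end{theorem}

\subsection*{Step 1: Each stage halves the radius}

This step uses only property (P).

\begin{lemma}\label{l.direct}
Suppose that $g$ has a clearing price $y^*$ with $\|y^*-y\|\le R$. Except with probability $2e^{-L}$, after a direct stage every clearing price for $g\new$ is within $R/2$ of $y\new$.
\end{lemma}

\begin{proof}
Let $F=f+g$. We first show that $F(y\new)-F(y^*)\le\eta R/2$.

Let $W=\max_i\sum_\tau d_{\tau,i}$. Since $p_\tau\in[0,1]^m$, we have $h_\tau\in[-1,1]^m$ and $\sum_\tau|h_{\tau,i}|\le k+W$. Theorem~\ref{t.mw} gives
\[
\sum_\tau h_\tau\cdot(z_\tau-z)\le2R\big(\alpha(k+W)+\alpha k\big)
\]
for each $z=y\pm2Re_i$, and hence for all $z$ with $\|z-y\|\le2R$. If $W\le k$, take $z=y^*$. Otherwise take $z=y^*+Re_i$ for an index $i$ attaining $W$, and note that $-\sum_\tau h_{\tau,i}\ge W-k$. In both cases
\[
\sum_\tau h_\tau\cdot(z_\tau-y^*)+R(W-k)_+\le6\alpha kR+2\alpha R(W-k)_+ .
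\]
As $2\alpha\le1$, the terms involving $W$ can be dropped:
\begin{equation}\label{e.regret}
\sum_\tau h_\tau\cdot(z_\tau-y^*)\le6\alpha kR .
\end{equation}

Let $d_\tau^*$ be the demand of the $\tau$th draw at $y^*$, and put $h_\tau^*=\nu\ell(y^*)-d_\tau^*$. Then $\E_\tau h^*_\tau=0$. Because $\|z_\tau-y^*\|\le3R$ and $\ell(y^*)\le1$, the variable $Y_\tau=d_\tau^*\cdot(z_\tau-y^*)/(3R)$ lies in $[-1,1]$ and has $\E_\tau|Y_\tau|\le\nu$. By Lemma~\ref{l.conc} with $\theta=\alpha$, except with probability $e^{-L}$,
\begin{equation}\label{e.noise}
-\sum_\tau h_\tau^*\cdot(z_\tau-y^*)\le6\alpha kR .
\end{equation}

Now consider
\[
X_\tau=(h_\tau-h_\tau^*)\cdot(z_\tau-y^*)=\nu\big(p_\tau-\ell(y^*)\big)\cdot(z_\tau-y^*)+(d_\tau^*-d_\tau)\cdot(z_\tau-y^*).
\]
Both terms are nonnegative, by monotonicity of the subgradients of $g$ and of $u_\tau$. So $X_\tau\in[0,6R]$, and $\sum_\tau X_\tau\le12\alpha kR$ by \eqref{e.regret} and \eqref{e.noise}. Apply Lemma~\ref{l.conc} to $-X_\tau/(6R)$ with $\theta=1/2$. Except with probability $e^{-L}$,
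\[
\sum_\tau\E_\tau X_\tau\le2\sum_\tau X_\tau+24RL\le36\alpha kR .
\]
On the other hand, $\E_\tau X_\tau=\nu(p_\tau-\ell(z_\tau))\cdot(z_\tau-y^*)\ge\nu(F(z_\tau)-F(y^*))$. The function $F$ is convex and does not increase when we take positive parts. Therefore $F(y\new)-F(y^*)\le36\alpha R=\eta R/2$.

Finally, let $w$ be a clearing price for $g\new$. Comparing it with $y\new$ gives $F(w)+\eta\|w-y\new\|\le F(y\new)$. Since $F(w)\ge F(y^*)$, it follows that $\|w-y\new\|\le R/2$.
\end{proof}

\begin{lemma}\label{l.box}
Suppose that $g$ has a clearing price $y^*$ with $\|y^*-y\|\le R$. Except with probability $2me^{-L}$, after a black-box stage some clearing price for $g\new$ is within $R/2$ of $y\new$.
\end{lemma}

\begin{proof}
Fix a clearing price $w$ for $g\new$ before the batch is drawn. The optimality of $w$ and of $y^*$ gives $\psi(w-y)\le\psi(y^*-y)\le\eta R$. The positive elements of $\mathcal G$ form a geometric progression from $R/(32m^2)$ to less than $4R$. So at least half of $\mathcal G$ is at most $R/m$, and $\psi(w-y)\ge\frac\eta2(\|w-y\|-R)$. Hence $\|w-y\|\le3R$.

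Let $\Delta=y\new-w$. The price $y\new$ minimizes $\hat f+g\new$, so
\[
g\new(y\new)-g\new(w)\le\hat f(w)-\hat f(y\new)\le\hat\ell(w)\cdot\Delta .
\]
By \eqref{e.emp} at $w$ with $\theta=\alpha=\eta/(4J)$,
\begin{equation}\label{e.breg}
g\new(y\new)-g\new(w)-\ell(w)\cdot\Delta\le\frac{\eta}{2J}\|\Delta\| .
\end{equation}

We bound the left side from below, one coordinate at a time. Recall that $\ell(w)\in\partial g\new(w)$. In either direction from $w_i$, the next point of the form $y_i\pm r$ with $r\in\mathcal G$ is within $|w_i-y_i|/16+r_0$ of $w_i$. If that point lies strictly between $w_i$ and $y\new_i$, the slope jumps there by at least $\eta/J$. Thus coordinate $i$ contributes at least $\frac\eta J(|\Delta_i|-|w_i-y_i|/16-r_0)$. Summing over $i$, the left side of \eqref{e.breg} is at least $\frac\eta J(\|\Delta\|-R/4)$. So $\|\Delta\|\le R/2$.
\end{proof}

\subsection*{Step 2: The repaired price is feasible}

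Here we use a special feature of packing LPs: raising one price cannot raise any load.

\begin{lemma}\label{l.repair}
Suppose that $y^*$ satisfies \eqref{e.clear} and $\|y^*-y^{(T)}\|\le R_T$. Except with probability $(m+1)e^{-L}$, we have $\ell(\hat y)\le1-\eps/6+7\alpha$ and $\|\hat y-y^*\|\le3kR_T$.
\end{lemma}

\begin{proof}
Write $y=y^{(T)}$, $R=R_T$ and $\lambda=1-\eps/6$, and note that $\lambda+9\alpha\le1$. Let $d^*_\tau$ be the demand of the $\tau$th draw at $y^*$. Put
\[
W=\max_i\sum_\tau d_{\tau,i},\qquad G=\sum_\tau q_\tau\cdot d_\tau,\qquad G^*=\sum_\tau q_\tau\cdot d^*_\tau .
\]
Theorem~\ref{t.mw} with $\chi_\tau=-d_\tau$ gives $(1-\alpha)W\le G+\alpha k$. Lemma~\ref{l.conc} gives $G^*\le(\lambda+2\alpha)k$, except with probability $e^{-L}$.

Suppose that a draw is accepted at $z_\tau$ but not at $y^*$. Then $d_\tau\cdot z_\tau<d_\tau\cdot y^*$, and so $q_\tau\cdot d_\tau\le\frac\alpha R\,d_\tau\cdot(y^*-y)_+$. Every other draw has $d_\tau\le d^*_\tau$. Summing over $\tau$ gives $G\le G^*+\alpha W$. Together these inequalities give $(1-2\alpha)W\le(\lambda+3\alpha)k$. Hence $W\le(\lambda+5\alpha)k$ and $G\le k$.

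Since $\hat y\ge z_\tau$, we have $\ell(\hat y)\le\ell(z_\tau)$ for every $\tau$. Apply Lemma~\ref{l.conc} to $-d_{\tau,i}$ for each $i$. Except with probability $me^{-L}$,
\[
(1-\alpha)k\,\ell_i(\hat y)\le(1-\alpha)\sum_\tau\nu\,\ell_i(z_\tau)\le W+\alpha k\le(\lambda+6\alpha)k .
\]
So $\ell_i(\hat y)\le\lambda+7\alpha$.

It remains to bound the rise in prices. We have $q_{\tau+1,i}-q_{\tau,i}\le\alpha q_{\tau,i}d_{\tau,i}$, and therefore $\sum_i\max_\tau q_{\tau,i}\le1+\alpha G$. Thus $\|\hat y-y\|\le R/\alpha+kR\le2kR$, and $\|\hat y-y^*\|\le3kR$.
\end{proof}

\subsection*{Step 3: The initial radius has the right size}

Let $V(y)=\sum_jc_jx_j(y)$ be the expected true value of the accepted columns. Their expected perturbed value is $\tilde V(y)=B(f(y)+\ell(y)\cdot y)$. For an event $A$ of probability $x$,
\[
\E[Z\mathbf 1_A]\le x\ln n+\E(Z-\ln n)_+=x\ln n+1/n .
\]
Every $c_j$ is at most $\OPT$, because $B\ge1$. If $\ell(y)\le1$, then also $V(y)\le\OPT$, and we obtain
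\begin{equation}\label{e.pert}
B\,\ell(y)\cdot y\le\tilde V(y)\le V(y)+\rho\ln(en)\,\OPT\le V(y)+\tfrac\eps8\OPT\le2\,\OPT .
\end{equation}

\begin{lemma}\label{l.scale}
Except with probability $4me^{-L}$, we have $R_0\le128\,\OPT/B$, and $g_0$ has a clearing price of norm at most $R_0$.
\end{lemma}

\begin{proof}
The price $\phi$ minimizes $\hat f+\frac14\|\cdot\|$ over the nonnegative orthant. For any $y\ge0$, convexity gives $\hat f(\phi)\ge\hat f(y)-\hat\ell(y)\cdot(\phi-y)$. Hence
\begin{equation}\label{e.scale}
\sum_i\big(\tfrac14-\hat\ell_i(y)\big)\phi_i\le\sum_i\big(\tfrac14-\hat\ell_i(y)\big)y_i .
\end{equation}
We use this at two fixed prices. At both, \eqref{e.emp} with $\theta=1/32$ gives $|\hat\ell_i-\ell_i|\le1/16$.

First let $y$ be a clearing price for $g_0$. By \eqref{e.clear}, $\hat\ell_i(y)\le17/16$ for all $i$, and $\hat\ell_i(y)\ge11/16$ whenever $y_i>0$. So \eqref{e.scale} gives $7\|y\|\le13\|\phi\|$, and $\|y\|\le R_0$.

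Next let $y\ge0$ minimize $f+\frac18\|\cdot\|$ over the orthant. Then $\ell(y)\le1/8$ and $\ell(y)\cdot y=\|y\|/8$, so $\|y\|\le16\,\OPT/B$ by \eqref{e.pert}. Since $\hat\ell(y)\le3/16$, inequality \eqref{e.scale} gives $\|\phi\|\le4\|y\|\le64\,\OPT/B$.
\end{proof}

\subsection*{Step 4: The solution is close to optimal}

\begin{lemma}\label{l.value}
Suppose that $B\ge k$, that $y^*\ge0$ satisfies \eqref{e.clear}, and that \eqref{e.final} holds. Then $x(\hat y)$ is feasible and has value at least $(1-\eps)\OPT$. The same is true of $\hat x$, except with probability $(m+1)e^{-L}$.
\end{lemma}

\begin{proof}
We may assume $\OPT>0$. The vector $x(\hat y)$ is feasible by \eqref{e.final}. Perturbed values are at least the true ones, so weak duality gives $B(f(y^*)+\|y^*\|)\ge\OPT$. With \eqref{e.clear}, this yields
\begin{equation}\label{e.dual}
\tilde V(y^*)\ge B\big(f(y^*)+(1-\eps/2)\|y^*\|\big)\ge(1-\eps/2)\OPT .
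\end{equation}
By \eqref{e.pert}, $V(y^*)\ge(1-5\eps/8)\OPT$.

Let $\Delta=(\hat y-y^*)_+$. Formula \eqref{e.rule} shows that $x_j(\hat y)\ge x_j(y^*)\big(1-a_j\cdot\Delta/(\rho c_j)\big)$. Multiplying by $c_j$ and summing,
\[
V(\hat y)\ge V(y^*)-\frac B\rho\,\ell(y^*)\cdot\Delta\ge(1-3\eps/4)\OPT .
\]

We turn to $\hat x$, whose coordinates are independent given $\hat y$. Note that $L/\alpha\le\alpha B$. By Lemma~\ref{l.conc}, each row receives load at most $(1-\eps/6+9\alpha)B\le B$, except with probability $e^{-L}$.

By \eqref{e.clear} and \eqref{e.pert}, $\|y^*\|\le\frac83\OPT/B$, and so $\|\hat y\|\le3\,\OPT/B$. Every column with $c_j>3\,\OPT/B$ is therefore accepted with certainty. Apply Lemma~\ref{l.conc} to the variables $-c_j\hat x_jB/(3\,\OPT)$ of the other columns. Except with probability $e^{-L}$,
\[
\sum_jc_j\hat x_j\ge(1-\alpha)V(\hat y)-3\alpha\,\OPT\ge(1-\eps)\OPT .\qedhere
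\]
\end{proof}

\subsection*{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
Let $\beta=20\eps$ and $\kappa=\es B$. Group the rows into $m/2$ pairs. In each pair, an independent fair coin declares one row \emph{heavy}. A heavy row $i$ gets $(1+\beta)B$ copies of the column $e_i$, and the other row gets $B$ copies of its own unit column. All values are $1$. Then $n$ does not depend on the coins, and $\OPT=mB$. The algorithm chooses one number $x_i$ for each row.

Call a pair \emph{bold} if one of its rows has $x_i>1/(1+\beta)$. The solution is infeasible if that row is heavy. In a feasible solution every pair has value at most $2B$, and a pair that is not bold has value at most $2B-\frac23\beta B$. Success therefore requires all but $3m/40$ of the pairs to be bold.

Let $N_i$ count the sampled copies of $e_i$. Given the sample, the coins are independent, and the odds in the pair $\{i,i'\}$ are $(1+\beta)^{N_i-N_{i'}}$. Given the coins, $N_i-N_{i'}$ has mean $\pm\beta\kappa$ and variance at most $3\kappa$. Thus
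\[
\E\big[\beta|N_i-N_{i'}|\big]\le\beta^2\kappa+\sqrt{3\beta^2\kappa}\le\tfrac1{16}\ln m
\]
if $c_0$ is small and $m_0$ is large. Call a pair \emph{unclear} if $\beta|N_i-N_{i'}|\le\frac12\ln m$. By Markov's inequality, each pair is unclear with probability at least $7/8$. So with probability at least $3/4$ there are at least $m/4$ unclear pairs.

In that case, success requires at least $m/4-3m/40\ge m/6$ pairs that are both bold and unclear. Each row of an unclear pair is heavy with conditional probability at least $1/(2\sqrt m)$. The solution is then feasible with conditional probability at most $\exp(-\sqrt m/12)<1/4$. The overall success probability is less than $1/2$, so it is less than $1/2$ for some outcome of the coins.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.clones}]
Number the rows $0,\dots,m-1$ and put $P=(m-1)/4$. There are $4B$ \emph{wide} columns $e_1+\dots+e_{m-1}$ of value $P$. For each $i\ge1$ there are $8B/(m-1)$ \emph{narrow} columns $e_0+e_i$ of value $1$.

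Consider a plain clone with capacity $\kappa>0$, column set $S$ and perturbed values $\tilde c_j$. Its prices $\phi\ge0$ minimize $\kappa\|\phi\|+\sum_{j\in S}(\tilde c_j-a_j\cdot\phi)_+$. Let $\Sigma=\phi_1+\dots+\phi_{m-1}$. If $\Sigma<P$, all wide columns are accepted and row $1$ has load at least $4B$.

Suppose instead that $\Sigma\ge P$. Since $P\ge2|S|$, there is a price $\phi'\ge0$ with $\phi'_0=0$ and total $\min\{\Sigma,2P\}$ that charges at least $2$ for every narrow column in $S$. Under $\phi'$ the narrow columns contribute nothing to the objective, and the wide columns contribute the same as under $\phi$. The optimality of $\phi$ therefore forces $\phi_0=0$ and $\Sigma\le2P$. Then at most $(m-1)/2$ rows have price $1$ or more. At least half of all narrow columns are accepted, and row $0$ has load at least $4B$.

In both cases the loads of rows $0$ and $1$ add up to at least $4B$. This is preserved by convex combinations.
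\end{proof}

\subsection*{The extension to menus}

\begin{proof}[Proof of Theorem~\ref{t.menus}]
A draw is now a sampled menu together with a noise vector $\zeta$. Its surplus is $u(y)=\max_{(a,c)}\big(c-a\cdot(y+\rho\zeta)\big)$, and its demand is the bundle $a$ of a best option. Options with different bundles tie with probability zero, so (P) holds. Define $f=\E[u]/\nu$ and $\ell=\E[d]/\nu$ as before.

Since $\E\|\zeta\|=m$, we have $f(0)\le(1+\rho m)/\nu\le2n$. Every clearing price for $g_0$ therefore has norm at most $3n$. Run line 2 of Algorithm~\ref{alg1} with direct stages, with $R_0=3n$, and with the stated $T$ in \eqref{e.par}. Output $y=y^{(T)}$. For large $C$ this uses at most $\es n$ samples, and $B\ge k$. By Lemma~\ref{l.direct}, with probability at least $1-\delta$ there is a clearing price $y^*$ for $g_T$ with $\|y-y^*\|\le\eps\rho/12$.

The densities of $y+\rho\zeta$ and $y^*+\rho\zeta$ then agree up to a factor $e^{\eps/12}$. So do the expected loads at the two prices, and so do the expected true values $V(y)$ and $V(y^*)$. By \eqref{e.clear}, $\ell(y)\le e^{\eps/12}(1-\eps/6)\le1-2\alpha$. Lemma~\ref{l.conc}, applied to the buyers' demands for each resource, gives the first property.

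The noise has mean zero, so by Jensen's inequality it can only increase $f$. Weak duality thus still gives $B(f(y^*)+\|y^*\|)\ge\OPT$, and \eqref{e.dual} holds for the perturbed values $c-\rho\,a\cdot\zeta$. These differ from the true values by at most $\rho m$ per buyer in expectation. Hence $V(y^*)\ge(1-\eps/2)\OPT-\rho mn$. The second property follows from $V(y)\ge e^{-\eps/12}V(y^*)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AD} S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.
\bibitem{AWY} S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research} 62(4), 2014.
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
\bibitem{AHK} S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.
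\bibitem{BP} J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. \emph{Trans. Amer. Math. Soc.} 303, 1987.
\bibitem{DH} N. R. Devanur and T. P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. In \emph{EC}, 2009.
\bibitem{dM} O. du Merle, D. Villeneuve, J. Desrosiers, and P. Hansen. Stabilized column generation. \emph{Discrete Mathematics} 194, 1999.
\bibitem{Ek} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47, 1974.
\bibitem{FSW} M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.
\bibitem{Foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.
\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability} 3(1), 1975.
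\bibitem{GSW} R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. arXiv:2505.02963, 2025.
\bibitem{GM} A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. \emph{Mathematics of Operations Research} 41(4), 2016.
\bibitem{Hsu} J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In \emph{STOC}, 2016.
\bibitem{KRTV} T. Kesselheim, K. Radke, A. T\"onnis, and B. V\"ocking. Primal beats dual on online packing LPs in the random-order model. In \emph{STOC}, 2014.
\bibitem{LVWY} P. London, S. Vardi, A. Wierman, and H. Yi. A parallelizable acceleration framework for packing linear programs. In \emph{AAAI}, 2018. arXiv:1711.06656.
\bibitem{MR} M. Molinaro and R. Ravi. The geometry of online packing linear programs. \emph{Mathematics of Operations Research} 39(1), 2014.
\bibitem{TW} Y. Teng and Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.
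\end{thebibliography}

\end{document}
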